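\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Convergence of polyflow immersions and computation of invariant sets for continuous-time analytic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polyflow of order $N$ replaces a nonlinear differential equation by a linear one, initialized with $N$ Lie derivatives of the state. Jungers and Tabuada conjectured that, near an asymptotically stable equilibrium, polyflows can be made to converge at all times. We prove that the conjecture holds in a regular Denjoy--Carleman class if and only if the class is quasianalytic. It is thus false for smooth systems and true for analytic ones, where one sequence of linear models converges uniformly in time on compact subsets of the basin of attraction. For an $n$-dimensional analytic system whose Jacobian is Hurwitz with smallest damping ratio $\sin\theta$, the order $(\log\frac1\varepsilon)^{1+(1-1/n)\pi/(2\theta)+o(1)}$ suffices for accuracy $\varepsilon$. For $n\ge2$ and almost every Hurwitz matrix, some analytic system with this Jacobian requires that order. Finally, for analytic dynamics and compact analytic constraints that become inactive after a uniform time, polyflows give explicit invariant subsets of the \emph{maximal admissible invariant set}. These subsets miss only states whose constraint margin is exponentially small in $N$.
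\end{abstract}

\section{Introduction}

Invariant sets certify that a system respects its constraints forever \cite{Bla99}. For linear discrete-time systems, the largest such set is obtained by a fixed-point iteration \cite{GT91}. Wang, Jungers and Ong \cite{WJO} carried this technique over to nonlinear discrete-time systems. They lift the state by its first iterates, close the lifted dynamics linearly, and tighten the constraints to absorb the mismatch. The preimage of the resulting set is invariant. They also show that the one-step mismatch tends to zero under stability assumptions. Since the linear model changes with its order, this does not tell us whether its long-term predictions converge, or whether the invariant sets exhaust the maximal one.

Their lifting is the discrete-time version of the \emph{polyflow approximation} of Jungers and Tabuada \cite{JT19}, in which the iterates are Lie derivatives. Convergence is more delicate in continuous time. The first $N$ iterates reveal a trajectory up to time $N$, whereas Lie derivatives describe it at a single instant. Convergence within the Taylor radius of the trajectory is established in \cite{JT19}. Conjecture~1 of that paper asserts that, near an asymptotically stable equilibrium, suitable coefficients give convergence for every $t\ge0$. To our knowledge, this conjecture has remained open.

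Other explicit liftings meet the same difficulty. The error bounds for Carleman linearization in \cite{FP17,BC26} hold on limited horizons, or on the infinite horizon when the dissipation dominates the nonlinearity. Conformal changes of variable remove the divergence for particular models \cite{Zhu26}. For invariant sets of continuous-time polynomial systems, semidefinite programming gives converging outer approximations \cite{KHJ14}. Inner approximations are developed in \cite{OTH19}. There, convergence in volume is proved without a rate for a hierarchy with a slack variable, and invariance is guaranteed when the slack vanishes.

This paper has three main results. First, we settle the conjecture. It holds in a regular Denjoy--Carleman class exactly when the class is quasianalytic (Theorem~\ref{thm:conj}). In that case the coefficients need not depend on the system, the equilibrium need not be hyperbolic, and the convergence is uniform in time on compact subsets of the basin. Second, we determine the optimal worst-case exponent for analytic systems with a Hurwitz Jacobian. If $\sin\theta$ is the smallest damping ratio of the Jacobian, the best infinite-horizon error of order $N$ is at most $\exp(-N^{\kappa_*-o(1)})$, where
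\begin{align}\label{eqn:kappa}
\kappa_*:=\frac{2n\theta}{2n\theta+(n-1)\pi}
\end{align}
(Theorem~\ref{thm:upper}). For $n\ge2$ and almost every Hurwitz Jacobian, we exhibit a system for which no choice of coefficients improves the exponent, however small the region of interest (Theorem~\ref{thm:lower}). Third, we construct increasing, exactly invariant inner approximations of the maximal admissible invariant set, with exponentially small conservatism (Theorem~\ref{thm:inv}). Here the data are analytic, the constraint set is compact, and the constraints must become inactive after a uniform time. The attractor may be periodic or chaotic.

Several ingredients are classical. For a single function, polyflows with a fixed sequence of real poles are, after an exponential change of variable, partial sums of the quasipower series of Badalyan \cite{Bad02}, who used them to represent quasianalytic functions. His theory is the closest precedent for Theorem~\ref{thm:conj}, which in addition needs uniformity in the time, the state and the system. The operator products that we use occur in the inversion of convolution transforms \cite{HW55} and in high-order barrier functions \cite{XB19}. The weighted induction in Lemma~\ref{lem:euler} is in the spirit of Bang \cite{Bang53}. Section~\ref{sec:rate} uses canonical products, the Borel transform and a Phragm\'en--Lindel\"of argument, see \cite{Lev96}.

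Section~\ref{sec:pre} collects the definitions and assumptions. The conjecture is treated in Section~\ref{sec:conj}, the rate in Section~\ref{sec:rate} and invariant sets in Section~\ref{sec:inv}. Section~\ref{sec:com} contains computational comments and two examples, and Section~\ref{sec:con} concludes.

\textbf{Notation}. We write $\mathbb{B}_n$ for the closed unit ball, $\ominus$ for the Minkowski difference, $\id$ for the identity map and $\mathbf{e}_1$ for the first unit vector. The set $\Z^+$ includes $0$, and $|m|=\sum_i m_i$ for a multi-index $m$. We let $D=d/dt$ and $\|g\|_\infty=\sup_{t\ge0}\|g(t)\|$. The letters $C$ and $c$ denote positive constants that may change between occurrences and never depend on the order $N$.

\section{Preliminaries}\label{sec:pre}

Let $f$ be a smooth vector field on an open set $U\subseteq\R^n$, and consider
\begin{align}\label{eqn:sys}
\dot x=f(x).
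\end{align}
Its flow is denoted by $\phi_t$, and $\Lie h=\frac{\partial h}{\partial x}f$ is the Lie derivative of a function $h$.

\begin{definition}[\cite{JT19}]\label{def:poly}
A \emph{polyflow of order $N$} for System (\ref{eqn:sys}) is given by matrices $\Lambda_0,\dots,\Lambda_{N-1}\in\R^{n\times n}$. Its output $y(x,\cdot)$ is the solution of
\[
D^Ny=\sum_{k=0}^{N-1}\Lambda_kD^ky,\qquad D^ky(0)=\Lie^k\id(x),\quad 0\le k<N.
\]
A real polynomial $E$ of degree $N$ \emph{generates} the polyflow whose equation is $E(D)y=0$.
\end{definition}

A polyflow is an approximate immersion of dimension $nN$, with the transformation map $(\id,\Lie\id,\dots,\Lie^{N-1}\id)$. Regularity will be measured on the following scale.

\begin{definition}
A \emph{weight} is a sequence $\mu$ with $1\le\mu_1\le\mu_2/2\le\mu_3/3\le\cdots$. Put $M_0=1$ and $M_k=\mu_1\cdots\mu_k$. The \emph{regular Denjoy--Carleman class} $\mathcal{C}^\mu$ consists of the smooth maps $h$ such that, on each compact set, $\|\partial^mh\|\le C^{|m|+1}M_{|m|}$ for some $C$ and all $m$. The class is \emph{quasianalytic} if $\sum_k1/\mu_k=\infty$.
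\end{definition}

The weight $\mu_k=k$ gives the analytic maps. The results on trajectories use two assumptions. (\textbf{A1}) The origin is an asymptotically stable equilibrium, and $K$ is a compact subset of its basin of attraction. (\textbf{A2}) The field $f$ is analytic, and its Jacobian $J$ at the origin is Hurwitz.

Under (\textbf{A1}), the set $K^+:=\{0\}\cup\bigcup_{t\ge0}\phi_t(K)$ is compact, and $\phi_t\to0$ uniformly on it. The best error of order $N$ is
\[
\varepsilon_N(K):=\inf_{\Lambda_0,\dots,\Lambda_{N-1}}\ \sup_{x\in K,\ t\ge0}\|y(x,t)-\phi_t(x)\|.
\]

For the results on sets, let $X:=\{x:h_i(x)\ge0,\ i=1,\dots,n_h\}$. A set is called \emph{invariant} if every trajectory starting in it stays in it for all $t\ge0$. Let $O_\tau$ be the set of states whose trajectories stay in $X$ during $[0,\tau]$. The \emph{maximal admissible invariant set} is $O_\infty:=\bigcap_\tau O_\tau$. In place of (\textbf{A1}) and (\textbf{A2}), we then assume the following. (\textbf{A3}) The maps $f$ and $h_i$ are analytic on $\R^n$, and $X$ is compact. (\textbf{A4}) There is $\tau>0$ such that $h_i(\phi_\tau(x))>0$ for all $x\in O_\tau$ and all $i$.

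Assumption (\textbf{A4}) holds when $X$ is uniformly attracted to a compact set on which all $h_i$ are positive. This is the continuous-time form of the stability assumption in \cite{WJO}. It also allows some trajectories to leave $X$ for good, or to blow up.

\begin{proposition}\label{prop:O}
Suppose (\textbf{A3}) and (\textbf{A4}) hold. Then $O_\infty=O_\tau$. Moreover, there are $\eta>0$ and a compact invariant neighborhood $W$ of $O_\infty$ such that $\phi_\tau(W)\subseteq O_\infty$, and $h_i(\phi_t(x))\ge2\eta$ for all $x\in O_\infty$, $t\ge\tau$ and $i$.
\end{proposition}
Proof: If a trajectory stays in $X$ during $[0,s]$ with $s\ge\tau$, then all $h_i$ are positive at time $s$, so it stays in $X$ longer. Hence $O_\infty=O_\tau$. This set is compact and invariant, which gives $\eta$. All $h_i$ are positive along the trajectory of any point of $\phi_\tau(O_\infty)$, so such a point is interior to $O_\tau$. Thus $\phi_\tau$ maps some compact neighborhood $W_0$ of $O_\infty$ into $O_\infty$. Take $W=\bigcup_{0\le t\le\tau}\phi_t(W_0)$. $\Box$

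\section{Convergence of polyflow immersions}\label{sec:conj}

This section identifies the regularity classes in which the conjecture holds.

\subsection{Bounds on the mismatch}

We normalize $E$ by $E(0)=1$. With this normalization, a model with negative real poles does not amplify the mismatch, whatever its order.

\begin{lemma}\label{lem:error}
Let $E(s)=\prod_{j=1}^N(1+s/\lambda_j)$ be a real polynomial with $\re\lambda_j>0$. Under (\textbf{A1}), the polyflow generated by $E$ satisfies
\[
\sup_{x\in K,\ t\ge0}\|y(x,t)-\phi_t(x)\|\le\Big(\prod_{j=1}^N\frac{|\lambda_j|}{\re\lambda_j}\Big)\max_{x\in K^+}\|E(\Lie)\id(x)\|.
\]
\end{lemma}
Proof: The function $g(t)=\phi_t(x)-y(x,t)$ has zero initial data up to order $N-1$, and $E(D)g(t)=(E(\Lie)\id)(\phi_t(x))$. So $g$ is the convolution of the right-hand side with the $N$ functions $\lambda_je^{-\lambda_jt}$. Their norms in $L^1(0,\infty)$ are $|\lambda_j|/\re\lambda_j$. $\Box$

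\begin{lemma}\label{lem:lie}
If $f$ and $h$ are of class $\mathcal{C}^\mu$, then on each compact set $\|\Lie^kh\|\le C^{k+1}M_k$ for some $C\ge1$ and all $k$.
\end{lemma}
Proof: We may take $h$ scalar. The function $\Lie^kh$ is a sum, with nonnegative coefficients, of products of one derivative of $h$ and $k$ derivatives of components of $f$. The orders $k_0,\dots,k_k$ of these derivatives add up to $k$. The sequence $M_j/j!$ is log-convex and starts at $1$, so $\prod_j(M_{k_j}/k_j!)\le M_k/k!$. Hence $|\Lie^kh|$ is at most $M_k/k!$ times the value of the same expression at the origin when $h$ and all $f_i$ are replaced by $C/(1-C\sum_jx_j)$. That value is the $k$th time derivative of an analytic function along a solution of an analytic equation. It is therefore at most $C^{k+1}k!$. $\Box$

\medskip
The factor $1+D/\lambda$ is an explicit Euler step of length $1/\lambda$ for the time shift. The next lemma shows that suitably decreasing steps remain accurate, however many are taken.

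\begin{lemma}\label{lem:euler}
Let $\mu$ be a weight, and let $g$ be smooth on $[0,\infty)$ with $\|D^kg\|_\infty\le BM_k$ for all $k$. Let $\beta\ge15$, $\lambda_j=\beta\mu_j$ and $t_N=\sum_{j\le N}1/\lambda_j$. Then, for all $N$,
\[
\Big\|\prod_{j=1}^N(1+D/\lambda_j)\,g-g(\cdot+t_N)\Big\|_\infty\le20B/\beta .
\]
\end{lemma}
Proof: We apply the shortest steps first. Put $g_N=g$ and $g_{j-1}=(1+D/\lambda_j)g_j$. We claim that
\begin{align}\label{eqn:ind}
\|D^kg_j\|_\infty\le BM_kv_{j,k}\quad(0\le k\le j),\qquad v_{j,k}:=\exp\frac{(k+1)^2}{j+1}.
\end{align}
This is clear for $j=N$. Assume it for some $j\ge1$, and note that
\[
v_{j-1,k}\ge\Big(1+\frac{(k+1)^2}{2j^2}\Big)v_{j,k}.
\]
If $k\le j-2$, then $v_{j,k+2}\le e^4v_{j,k}$ and $\mu_{k+1}\mu_{k+2}/\mu_j^2\le2(k+1)^2/j^2$. Taylor's formula gives
\begin{align}\label{eqn:taylor}
\|D^kg_{j-1}-D^kg_j(\cdot+1/\lambda_j)\|_\infty\le\frac{\|D^{k+2}g_j\|_\infty}{2\lambda_j^2}\le BM_kv_{j,k}\,\frac{e^4(k+1)^2}{\beta^2j^2}.
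\end{align}
Since $e^4/\beta^2\le1/2$, this proves (\ref{eqn:ind}) for $(j-1,k)$. If $k=j-1$, then $v_{j,j}\le e^2v_{j,k}$, and the triangle inequality gives $\|D^kg_{j-1}\|_\infty\le BM_kv_{j,k}(1+e^2/\beta)$. This suffices because $e^2/\beta\le1/2$. The claim follows.

By (\ref{eqn:taylor}) with $k=0$, we have $\|g_{j-1}-g_j(\cdot+1/\lambda_j)\|_\infty\le Be^{13/3}/(\beta j)^2$ for $j\ge2$. For $j=1$, the same quantity is at most $2\|Dg_1\|_\infty/\lambda_1\le2e^2B/\beta$. These bounds add up to less than $20B/\beta$. $\Box$

\subsection{The polyflow conjecture}

\begin{theorem}\label{thm:conj}
Let $\mu$ be a weight.

(i) Suppose $\sum_k1/\mu_k=\infty$. Put
\[
\beta_N:=\Big(\sum_{j=1}^N\frac1{\mu_j}\Big)^{1/2},\qquad E_N(s):=\prod_{j=1}^N\Big(1+\frac{s}{\beta_N\mu_j}\Big).
\]
For every $f\in\mathcal{C}^\mu$ and $K$ satisfying (\textbf{A1}), the outputs of the polyflows generated by $E_N$ converge to $\phi_t(x)$ uniformly on $K\times[0,\infty)$.

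(ii) Suppose $\sum_k1/\mu_k<\infty$. There is a globally exponentially stable scalar system of class $\mathcal{C}^\mu$ for which no sequence of polyflows converges pointwise to $\phi_{\log3}$, at time $t=\log3$, on any neighborhood of the origin.
\end{theorem}
Proof: (i) Let $C$ be given by Lemma~\ref{lem:lie} for $h=\id$ on $K^+$. For $x\in K^+$ and large $N$, apply Lemma~\ref{lem:euler} to $g(t)=\phi_t(x)$ with the weight $C\mu$, $B=C$ and $\beta=\beta_N/C$. Here $t_N=\beta_N$, so
\[
\|E_N(\Lie)\id(x)\|\le20C^2/\beta_N+\|\phi_{\beta_N}(x)\|.
\]
The right-hand side tends to zero uniformly on $K^+$, and Lemma~\ref{lem:error} gives the result.

(ii) We use \cite[Theorem 1.3.5]{Hor}: if $a_0\ge a_1\ge\dots>0$ has a finite sum $a$, there is a smooth $u\ge0$ supported in $[0,a]$ with $\int u=1$ and $|u^{(k)}|\le2^k/(a_0\cdots a_k)$. Take $a_0=\delta$ and $a_k=\min(\delta,2/\mu_k)$. Then $|u^{(k)}|\le C_\delta M_k$, and $a\to0$ as $\delta\to0$. Hence, for each $j\ge1$, there is a nonzero $b_j\ge0$ supported in $(4^{-j},2\cdot4^{-j})$ with $|b_j^{(k)}|\le2^{-j}M_k$ for all $k$. The field $f(x)=-x-\sum_jb_j(x)$ is of class $\mathcal{C}^\mu$ and satisfies $xf(x)\le-x^2$.

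Let $x_j=3\cdot4^{-j}$. Since $f=-\id$ near $\pm x_j$, the Lie derivatives at these two points are opposite. Every polyflow therefore satisfies $y(x_j,t)+y(-x_j,t)=0$. However, $\phi_{\log3}(-x_j)=-4^{-j}$, while $\phi_{\log3}(x_j)<4^{-j}$ because this trajectory crosses the support of $b_j$. So convergence fails at $x_j$ or at $-x_j$, for every $j$. $\Box$

\section{The optimal rate}\label{sec:rate}

Let $J$ be Hurwitz, with eigenvalues $-\sigma_1,\dots,-\sigma_n$. Define
\[
\theta:=\frac\pi2-\max_i|\arg\sigma_i|,\qquad\rho_*:=\frac{\pi}{\pi+2\theta},\qquad\sigma_m:=\sum_im_i\sigma_i\quad(m\in(\Z^+)^n).
\]
Then $\sin\theta=\min_i\re\sigma_i/|\sigma_i|$, and (\ref{eqn:kappa}) reads $\kappa_*=n(1-\rho_*)/(n-\rho_*)$.

The exponent results from a balance. About $R^n$ poles cancel all modes $e^{-\sigma_mt}$ with $|m|<R$. The other poles attenuate the remaining modes by about $\exp(-N^{1-\rho_*}R^{\rho_*})$. The cancellation costs a factor of about $\exp(R^n)$, and the two effects match when $R^n=N^{\kappa_*}$.

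\subsection{An upper bound}

For $r,T>0$ and $0<\theta_1<\pi/2$, let $\mathcal{D}(r,T,\theta_1)\subset\C$ be the closed region that contains $[0,\infty)$ and is bounded by the segments $[-r,T\pm ir]$ and the rays $T\pm ir+e^{\pm i\theta_1}[0,\infty)$.

\begin{lemma}\label{lem:complex}
Suppose (\textbf{A1}) and (\textbf{A2}) hold, and let $0<\theta_1<\theta$. There are $r,T,\alpha,C>0$ and a compact neighborhood $K'\subset\C^n$ of $K^+$, near which $f$ is holomorphic, with the following property. For all $x\in K^+$, the map $z\mapsto\phi_z(x)$ is holomorphic near $\mathcal{D}(r,T,\theta_1)$, and on this region $\phi_z(x)\in K'$ and $\|\phi_z(x)\|\le Ce^{-2\alpha|z|}$.
\end{lemma}
Proof: Choose $K'$ inside a complex neighborhood of $K^+$ to which $f$ extends. By Cauchy's existence theorem, there is $r>0$ such that $\phi_z(x)$ is holomorphic with values in $K'$ for $x\in K^+$ and $|z|<2r$. As $K^+$ is invariant, the same holds for $z$ at distance less than $2r$ from $[0,\infty)$.

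Fix $\theta'\in(\theta_1,\theta)$. Use the Hermitian norm of a basis in which $J$ is triangular with small off-diagonal entries. For some $\alpha>0$, we have $\re\langle e^{i\vartheta}f(\xi),\xi\rangle\le-2\alpha\|\xi\|^2$ for all $|\vartheta|\le\theta'$ and all $\xi$ in a small ball around $0$ contained in $K'$. A solution starting in this ball continues along each ray of the sector $|\arg z|<\theta'$. It is thus holomorphic in that sector, stays in the ball and decays like $e^{-2\alpha|z|}$. Choose $T_0>0$ such that $\phi_{T_0}(K^+)$ lies in the ball, and put $T=T_0+r\cot\theta_1$. $\Box$

\begin{lemma}\label{lem:filter}
Fix $\mathcal{D}=\mathcal{D}(r,T,\theta_1)$, $\alpha>0$ and $\rho$ with $\pi/(\pi+2\theta_1)<\rho<1$. For every large $N$ there is a polynomial $P_N$ of degree $N$, with negative real roots and $P_N(0)=1$, such that
\[
|P_N(D)g(0)|\le\exp\big(-cN^{1-\rho}R^\rho/\log N\big)
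\]
whenever $1\le R\le N/\log N$, $g$ is holomorphic near $\mathcal{D}$, and $|g(z)|\le e^{-2\alpha R|z|}$ on $\mathcal{D}$. The constant $c$ does not depend on $R$ or $g$.
\end{lemma}
Proof: Choose $0<\theta_3<\theta_2<\theta_1$ such that $\rho(\pi/2+\theta_2)>\pi/2$ and
\[
r_0:=\min(r\sin\theta_3,\ r\cos\theta_3-T\sin\theta_3)>0.
\]
Put $\vartheta_2=\pi/2+\theta_2$, $\vartheta_3=\pi/2+\theta_3$, $Z=T+r$, $\beta=\pi/r_0$ and $A=N^{1-\rho}/\log N$. Fix $\delta>0$ so small that $\sum_{\delta N<j\le N/2}1/(\beta j)\ge(Z+2)/\sin\theta_3$ for large $N$. We take $P_N=SG$, where
\[
S(s)=\prod_{\delta N<j\le N/2}\Big(1+\frac{s}{\beta j}\Big),\qquad G(s)=\prod_{j=1}^{N'}\Big(1+\frac{s}{(j/A)^{1/\rho}}\Big),\qquad N'=N-\deg S\ge\frac N2 .
\]
The factor $S$ acts as a time shift through the narrow part of $\mathcal{D}$, and $G$ provides the attenuation.

\emph{Bounds on $S$.} We have $|1+w|\le\exp(\re w+|w|^2/2)$ for all $w\in\C$, and $\sum_{j>\delta N}j^{-2}\le C/N$. Hence there is $\delta'>0$ such that
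\begin{align}\label{eqn:S1}
|S(s)|\le e^{-(Z+1)|s|}\qquad(|s|\le\delta'N,\ \vartheta_3\le\arg s\le\pi).
\end{align}
The product formula for $\sinh$ gives
\begin{align}\label{eqn:S2}
|S(s)|^2\le\prod_{j\ge1}\Big(1+\frac{|s|^2}{\beta^2j^2}\Big)\le e^{r_0|s|}\qquad(\re s\le0).
\end{align}

\emph{Bounds on $G$.} Let $s=|s|e^{i\vartheta}$, $Y=A|s|^\rho$ and $\chi_\vartheta(u)=\log|1+e^{i\vartheta}u^{-1/\rho}|$. Then $\log|G(s)|=\sum_{j\le N'}\chi_\vartheta(j/Y)$, and $\chi_\vartheta$ decreases with $\vartheta\in[0,\pi]$. For $0\le\vartheta<\pi$, the function $\chi_\vartheta$ is continuous and integrable on $(0,\infty)$, is monotone near both ends, and satisfies
\[
\int_0^\infty\chi_\vartheta(u)\,du=\frac{\pi\cos\rho\vartheta}{\sin\pi\rho}.
\]
The integral is negative for $\vartheta=\vartheta_2$. In the range $\alpha\le|s|\le\delta'N$, both $Y$ and $N'/Y$ tend to infinity uniformly, so the Riemann sums for $\chi_{\vartheta_2}$ converge to it. For large $N$ we get
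\begin{align}\label{eqn:G1}
|G(s)|\le e^{-cA|s|^\rho}\qquad(\alpha\le|s|\le\delta'N,\ \vartheta_2\le\arg s\le\pi).
\end{align}
Since $\chi_0$ is positive and decreasing, we also have
\begin{align}\label{eqn:G2}
|G(s)|\le e^{CA|s|^\rho}\le e^{C|s|/\log N}\qquad(|s|\ge\delta'N).
\end{align}

\emph{A contour integral.} Put $\Psi(z)=e^{\alpha Rz}\sum_{k=0}^NP_N^{(k)}(-\alpha R)z^{-k-1}$. The residue of $g\Psi$ at $0$ equals
\[
\sum_k\frac{P_N^{(k)}(-\alpha R)}{k!}(D+\alpha R)^kg(0)=P_N(D)g(0).
\]
As $g\Psi$ decays exponentially in $\mathcal{D}$, it follows that
\begin{align}\label{eqn:res}
P_N(D)g(0)=\frac1{2\pi i}\int_{\partial\mathcal{D}}g(z)\Psi(z)\,dz .
\end{align}
By symmetry, it suffices to bound $\Psi$ on the lower half of $\partial\mathcal{D}$. There $z=z'+ue^{-i\theta_1}$, with $z'\in[-r,T-ir]$ and $0\le u\le|z|$. The definition of $r_0$ gives $\re(e^{i\vartheta_3}z')\ge r_0$, as one checks at the two endpoints.

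Let $\Gamma$ be the following path of four pieces in the upper half-plane. It starts at $-\alpha R$, follows the circle $|s|=\alpha R$ to the argument $\vartheta_2$, runs radially to $|s|=\delta'N$, follows that circle to the argument $\vartheta_3$, and runs radially to infinity. Integration by parts gives $\Psi(z)=\int_\Gamma P_N(s)e^{-sz}\,ds$.

By (\ref{eqn:S1}) and $|z'|\le Z$, we have $|S(s)e^{-sz'}|\le e^{-|s|}$ on the first three pieces. By (\ref{eqn:S2}), we have $|S(s)e^{-sz'}|\le e^{-r_0|s|/2}$ on the last one. The factor $|\exp(-sue^{-i\theta_1})|$ is at most $e^{\alpha R|z|}$ on the first piece. It is at most $1$ on the others, where $0<\arg s-\theta_1<\pi/2$. We use (\ref{eqn:G1}) on the first two pieces and (\ref{eqn:G2}) on the last two, and obtain
\[
|\Psi(z)|\le Ce^{\alpha R|z|}\big(e^{-cAR^\rho}+e^{-cN}\big).
\]
Since $AR^\rho\le N$ and $A\to\infty$, inserting this in (\ref{eqn:res}) proves the lemma. $\Box$

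\begin{theorem}\label{thm:upper}
Suppose (\textbf{A1}) and (\textbf{A2}) hold, and let $0<\kappa<\kappa_*$. Then $\varepsilon_N(K)\le\exp(-N^\kappa)$ for all large $N$. This bound is achieved by polyflows generated by Hurwitz polynomials.
\end{theorem}
Proof: Choose $\rho\in(\rho_*,1)$ and $\gamma$ with $\kappa/n<\gamma<(1-\rho)/(n-\rho)$. Then choose $\theta_1\in(0,\theta)$ with $\pi/(\pi+2\theta_1)<\rho$, and apply Lemma~\ref{lem:complex}. Put
\[
R=\lceil N^\gamma\rceil,\qquad Q(s)=\prod_{0<|m|<R}(1+s/\sigma_m),\qquad u=Q(\Lie)\id .
\]
The polynomial $Q$ is real, and its degree $d$ satisfies $d\le R^n=o(N)$.

Consider power series without constant term, modulo the terms of degree at least $R$. On this space $\Lie$ is triangular in a suitable basis, with diagonal entries $-\sigma_m$, $0<|m|<R$. By the Cayley--Hamilton theorem, $u$ vanishes to order $R$ at the origin.

By Cauchy's estimate, one factor $1+\Lie/\sigma_m$ multiplies the supremum norm by at most $Cd$ if the complex neighborhood of $K'$ is shrunk by $c/d$. Hence $\|u\|\le C(Cd)^d$ on $K'$. Since $K'$ contains a ball around $0$, the Schwarz lemma gives $\|u(\xi)\|\le C(Cd)^d(C\|\xi\|)^R$ on $K'$. Therefore
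\[
\|u(\phi_z(x))\|\le\exp(CR^n\log N)\,e^{-2\alpha R|z|}\qquad(x\in K^+,\ z\in\mathcal{D}).
\]
Let $E=P_{N-d}\,Q$. We bound $E(\Lie)\id(x)$ by applying Lemma~\ref{lem:filter} to the components of $z\mapsto u(\phi_z(x))$. The product in Lemma~\ref{lem:error} is at most $(\sin\theta)^{-d}$. So the error of the polyflow generated by $E$ is at most
\[
\exp\big(CR^n\log N-cN^{1-\rho}R^\rho/\log N\big).
\]
This is less than $\exp(-N^\kappa)$ for large $N$, because $1-\rho+\gamma\rho>\gamma n>\kappa$. $\Box$

\subsection{A matching lower bound}

Let $n\ge2$. Write the $\sigma_i$ as conjugate pairs $a_j\pm i\omega_j$ for $j\le n_c$, and real numbers $a_j$ for $n_c<j\le n-n_c$. A vector $v\in\R^\nu$ is called \emph{Diophantine} if, for each $\epsilon>0$, there is $c>0$ such that
\[
|k^\top v|\ge c\|k\|^{1-\nu-\epsilon}\qquad\text{for all }k\in\Z^\nu\setminus\{0\}.
\]
We call $J$ \emph{Diophantine} if $a$ is Diophantine and, when $n_c>0$, so is $\omega$. Such a matrix has simple eigenvalues. Almost every vector is Diophantine, by the Borel--Cantelli lemma. The map $J\mapsto(a,\omega)$ is locally a submersion where the eigenvalues are simple, so almost every Hurwitz matrix is Diophantine.

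Put $\Sigma=\{\sigma_m:|m|\ge2\}$ and $\mathcal{S}=\{0\}\cup\{s:|\arg s|\le\pi/2-\theta\}$. The sector $\mathcal{S}$ is the convex cone generated by the $\sigma_i$. The next two lemmas transfer bounds on a polynomial from $\Sigma$ to $\mathcal{S}$, and then to a disc.

\begin{lemma}\label{lem:interp}
Let $J$ be Diophantine and $\epsilon>0$. There is $C$ such that, for every polynomial $p$, every integer $q\ge2$ and every $s\in\mathcal{S}$ with $|s|\ge Cq$,
\[
|p(s)|\le(Cq^\epsilon)^{\ell}\max_{\sigma\in\Sigma,\ |\sigma-s|\le|s|/2}|p(\sigma)|+\Big(\frac{Cq}{|s|}\Big)^{\ell}\max_{|w|\le2|s|}|p(w)|,\qquad\ell:=q^n .
\]
\end{lemma}
Proof: Write $s=\sum_iu_i\sigma_i$ with $u_i\ge0$, and put $m_i=\lfloor u_i\rfloor+q$. We interpolate $p$ at the $\ell$ nodes
\[
\sigma_m+2k^\top a+2i\,l^\top\omega,\qquad k\in\{0,\dots,q-1\}^{n-n_c},\quad l\in\{0,\dots,q-1\}^{n_c}.
\]
They lie within distance $Cq$ of $s$. They belong to $\Sigma$, because $m_i\ge q$ and
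\[
2k_ja_j+2il_j\omega_j=(k_j+l_j)(a_j+i\omega_j)+(k_j-l_j)(a_j-i\omega_j).
\]

Let $v\in\R^\nu$ be $a$ or $\omega$, and put $M=q^\nu-1$. The $M+1$ numbers $2k^\top v$, $k\in\{0,\dots,q-1\}^\nu$, are separated by $\Delta=cq^{1-\nu-\epsilon}$. The product of the distances from one of them to the others is thus at least
\[
\min_j\Delta^Mj!\,(M-j)!\ge\big(\Delta M/(2e)\big)^M\ge(cq^{1-\epsilon})^M .
\]
Bound the distance between two nodes from below by the difference of their real parts if these differ, and by that of their imaginary parts otherwise. Since $(q^{n-n_c}-1)q^{n_c}+(q^{n_c}-1)=\ell-1$, the product of the distances from one node to the others is at least $(cq^{1-\epsilon})^{\ell-1}$.

Each Lagrange basis polynomial is therefore at most $(Cq^\epsilon)^{\ell-1}$ in modulus at $s$. This gives the first term. The second is Hermite's integral formula for the interpolation error, taken on the circle $|w-s|=|s|$. $\Box$

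\begin{lemma}\label{lem:growth}
Let $J$ be Diophantine. Fix $0<\rho<\rho_*$, $1<b<n$, $\gamma>(1-\rho)/(b-\rho)$ and $C_0>0$. For large $N$, every polynomial $p$ of degree at most $N$ with
\[
|p(\sigma)|\le N^{C_0|\sigma|}\qquad(\sigma\in\Sigma,\ |\sigma|\ge C_0)
\]
satisfies $|p(s)|\le\exp(N^{\gamma b})$ for $|s|\le N^\gamma$.
\end{lemma}
Proof: Suppose that the conclusion fails. The function $r\mapsto\sup_{|s|\ge r}|s|^{-\rho}\log^+|p(s)|$ is finite, continuous and nonincreasing, and it exceeds $r^{b-\rho}$ at $r=N^\gamma$. So there is $r_1>N^\gamma$ with
\begin{align}\label{eqn:A}
A:=\sup_{|s|\ge r_1}|s|^{-\rho}\log^+|p(s)|=r_1^{b-\rho}.
\end{align}
By the maximum principle, $\log|p(s)|\le A\max(r_1,|s|)^\rho$ for all $s$. Put $r_2=\max(r_1,N)$. Treating $r_2=N$ and $r_2=r_1$ separately, we find
\begin{align}\label{eqn:Alarge}
Ar_2^{\rho-1}\ge N^{c_1},\qquad c_1:=\min\{\gamma(b-\rho)+\rho-1,\ b-1\}>0 .
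\end{align}
Let $c_0=\cos(\rho(\pi/2+\theta))$, which is positive since $\rho<\rho_*$, and put $\eta=c_0/4$. Fix $\Theta>1$ such that $1+\log u\le\eta u^\rho$ for $u\ge\Theta$. We claim that, for large $N$,
\begin{align}\label{eqn:sector}
\log|p(s)|\le\eta AV(s)\quad\text{on }\mathcal{S}\setminus\{0\},\qquad V(s):=|s|^\rho+r_1^{2\rho}|s|^{-\rho}.
\end{align}

Write $r=|s|$. If $r\le r_1/\Theta$, then $\log|p(s)|\le Ar_1^\rho\le\Theta^{-\rho}AV(s)\le\eta AV(s)$. If $r\ge\Theta r_2$, we use the bound on the degree and $N\le Ar_2^\rho$ to get
\[
\log|p(s)|\le Ar_2^\rho+N\log(r/r_2)\le Ar_2^\rho\big(1+\log(r/r_2)\big)\le\eta Ar^\rho .
\]
In the remaining range, $r\ge N^\gamma/\Theta$ is large. Put $H=A\max(r_1,r)^\rho\le AV(s)$. By (\ref{eqn:A}) and (\ref{eqn:Alarge}),
\[
rN^{c_1}/\Theta\le H\le(\Theta r)^b .
\]
Let $\delta=(1-b/n)/2$, and apply Lemma~\ref{lem:interp} with $\epsilon=2^{-n-2}\eta\delta$ and $q=\lceil(2H/(\delta\log r))^{1/n}\rceil$. For large $N$ we have $q\ge2$ and $q\le Cr^{1-2\delta}$. Hence $Cq/r\le r^{-\delta}$ and $Cq^\epsilon\le r^\epsilon$. Moreover,
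\[
2H/\delta\le\ell\log r\le2^{n+1}H/\delta .
\]
The second term in Lemma~\ref{lem:interp} is at most $e^{-2H}e^{2H}=1$. The logarithm of the first is at most $\eta H/2+2C_0r\log N=(\eta/2+o(1))H$. This proves (\ref{eqn:sector}).

On $\C\setminus\mathcal{S}$ we have $|\arg(-s)|<\pi/2+\theta$. The harmonic function $\tilde V(s)=\re\big((-s)^\rho+r_1^{2\rho}(-s)^{-\rho}\big)$ therefore satisfies $c_0V\le\tilde V\le V$ there. The subharmonic function $\log|p|-A\tilde V/4$ has nonpositive boundary values by (\ref{eqn:sector}), and tends to $-\infty$ at $0$ and at $\infty$. So it is nonpositive. It follows that $\log|p|\le AV/4$ on $\C\setminus\{0\}$. For $|s|\ge r_1$ this is at most $A|s|^\rho/2$, which contradicts (\ref{eqn:A}). $\Box$

\begin{theorem}\label{thm:lower}
Let $n\ge2$, and let $J$ be a Diophantine Hurwitz matrix. There is an analytic field $f$, defined near the origin, with $f(0)=0$ and Jacobian $J$, that has the following property. For every compact neighborhood $K$ of the origin in the basin of attraction and every $\kappa>\kappa_*$, we have $\varepsilon_N(K)\ge\exp(-N^\kappa)$ for all large $N$. Together with Theorem~\ref{thm:upper}, this gives $\varepsilon_N(K)=\exp(-N^{\kappa_*+o(1)})$.
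\end{theorem}
Proof: Choose complex linear coordinates $\zeta_i$ with $\zeta_i(Jz)=-\sigma_i\zeta_i(z)$, real for real eigenvalues and conjugate for conjugate ones. The map
\[
\Phi(z)=z+\mathbf{e}_1\sum_{|m|\ge2}\zeta(z)^m
\]
is a real analytic diffeomorphism on a small open ellipsoid that is invariant for $\dot z=Jz$. Let $f$ be the image of this linear field under $\Phi$. Then
\[
\phi_t(\Phi(z))=\Phi(e^{Jt}z),\qquad\Lie^k\id(\Phi(z))=J^kz+\mathbf{e}_1\sum_{|m|\ge2}(-\sigma_m)^k\zeta(z)^m .
\]

Since $\kappa_*<1$, we may assume $\kappa<1$. Suppose that a polyflow of large order $N$ has error at most $\varepsilon:=\exp(-N^\kappa)$ on $K$. Fix $t=N^\kappa/(4\re\sigma_1)$. The output is a linear function of the Lie derivatives of order less than $N$. Hence the first component of $y(\Phi(z),t)-\phi_t(\Phi(z))$ is a linear function of $z$ plus
\[
\sum_{|m|\ge2}b_m\zeta(z)^m,\qquad b_m=p(\sigma_m)-e^{-\sigma_mt},
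\]
for some polynomial $p$ of degree less than $N$. This component is at most $\varepsilon$ in modulus on a fixed real cube centered at $0$, on which all $|\zeta_i|\le1/4$.

We first bound the coefficients $b_m$. Put $B=2+\sup_m2^{-|m|}|b_m|$, which is finite, and $d=\lceil C\log(B/\varepsilon)\rceil$ with $C\ge1$ large. On the cube, the terms of degree above $d$ contribute at most $B\sum_{k>d}(k+1)^n2^{-k}\le\varepsilon$. So the Taylor polynomial of degree $d$ is bounded by $2\varepsilon$ there. By Markov's inequality, each differentiation multiplies its supremum on the cube by at most $Cd^2$. Thus
\begin{align}\label{eqn:bm}
|b_m|\le\varepsilon(Cd^2)^{|m|}
\end{align}
for $|m|\le d$. The same holds for $|m|>d$, because $|b_m|\le2^{|m|}B\le\varepsilon2^{|m|}e^d$.

In particular, $|p|\le(Cd^2)^{N+1}$ at the $N$ points $2\sigma_1,\dots,(N+1)\sigma_1$. Lagrange interpolation at these points gives $|p(\sigma_m)|\le(C(|m|+N))^N(Cd^2)^{N+1}$, and hence $B\le(CNd^2)^{N+1}$. So $d\le CN\log(Nd)$, which forces $d\le N^2$ for large $N$. Now (\ref{eqn:bm}) yields $|b_m|\le\varepsilon N^{5|m|}$ for all $m$.

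We have $|m|\le C|\sigma_m|$ and $\re\sigma_m\ge|\sigma_m|\sin\theta$. The latter shows that $|e^{-\sigma_mt}|\le\varepsilon$ once $|\sigma_m|$ exceeds a constant. Therefore $p/(2\varepsilon)$ satisfies the hypothesis of Lemma~\ref{lem:growth} for some $C_0$. Since $b(1-\rho)/(b-\rho)\to\kappa_*$ as $b\to n$ and $\rho\to\rho_*$, we can choose the parameters of that lemma with $\gamma b<\kappa$. At $m=2\mathbf{e}_1$ we obtain
\[
\sqrt\varepsilon=|e^{-2\sigma_1t}|\le|b_{2\mathbf{e}_1}|+|p(2\sigma_1)|\le\varepsilon\big(N^{10}+2\exp(N^{\gamma b})\big).
\]
This is false for large $N$. $\Box$

\begin{remark}
The proof applies to every predictor that is linear in $(\id,\Lie\id,\dots,\Lie^{N-1}\id)$, with arbitrary dependence on $t$ and on $f$. It makes no claim about other transformation maps.
\end{remark}

\section{Invariant set computation via polyflows}\label{sec:inv}

We now lift the constraint functions. Invariance will follow from the sign of the mismatch, so the mismatch need not be small and the trajectories need not converge.

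\subsection{Set invariance under a one-sided mismatch}

Fix $\beta>0$, and define
\begin{align}
\psi_{i,0}&:=h_i,\qquad\psi_{i,k}:=\psi_{i,k-1}+\frac1{\beta k}\Lie\psi_{i,k-1},\label{eqn:psi}\\
\Omega_N&:=\Big\{x:\ \sum_{k=0}^{N-1}\psi_{i,k}(x)w^k\ge0\ \text{ for all }w\in[0,1]\text{ and all }i\Big\}.\label{eqn:Omega}
\end{align}
The recursion (\ref{eqn:psi}) is that of high-order barrier functions \cite{XB19}, with gains $\beta k$. That method requires each $\psi_{i,k}$ to be nonnegative. The condition in (\ref{eqn:Omega}) is weaker.

Along trajectories, $\xi_k=\psi_{i,k}(x)$ satisfies $\dot\xi_k=\beta(k+1)(\xi_{k+1}-\xi_k)$. Setting $\xi_N=0$ gives a linear model with poles $-\beta,\dots,-N\beta$. Its output $\xi_0$ is
\[
y_{i,N}(x,t):=(1-w)\sum_{k=0}^{N-1}\psi_{i,k}(x)w^k,\qquad w=1-e^{-\beta t}.
\]
Thus, as in \cite{WJO}, $\Omega_N$ is the preimage of the maximal admissible invariant set of a lifted linear system. The neglected term $\psi_{i,N}$ is the mismatch.

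\begin{proposition}\label{prop:cert}
Suppose (\textbf{A3}) holds. If $\psi_{i,N}>0$ on $\Omega_N$ for all $i$, then $\Omega_N$ is an invariant subset of $X$.
\end{proposition}
Proof: The set $\Omega_N$ is closed, and taking $w=0$ shows that it lies in $X$. Put $G_N(t)=\beta N(1-w)w^{N-1}\ge0$. Using $\partial_t=\beta(1-w)\partial_w$ and $\Lie\psi_{i,k}=\beta(k+1)(\psi_{i,k+1}-\psi_{i,k})$, we find $\Lie y_{i,N}=\partial_ty_{i,N}+\psi_{i,N}G_N$. Integrating the derivative of $u\mapsto y_{i,N}(\phi_u(x),t+s-u)$ gives
\begin{align}\label{eqn:shift}
y_{i,N}(\phi_s(x),t)=y_{i,N}(x,t+s)+\int_0^s\psi_{i,N}(\phi_u(x))\,G_N(t+s-u)\,du .
\end{align}
If $x\in\Omega_N$ and $s$ is small, the right-hand side is nonnegative for all $t\ge0$. So every trajectory in $\Omega_N$ remains there for a positive time. As $\Omega_N$ is compact, it remains there forever. $\Box$

\subsection{Exponentially converging inner approximations}

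The next lemma also covers trajectories that later leave every bounded set.

\begin{lemma}\label{lem:series}
Suppose (\textbf{A3}) holds, and let $S\subset\R^n$ be compact. There is $\beta_0$ with the following property. For $\beta\ge\beta_0$ and $0<t_0<t_1$, there are $C,c>0$ such that
\[
|y_{i,N}(x,t)-h_i(\phi_t(x))|\le Ce^{-cN}\qquad(0\le t\le t_0)
\]
whenever the trajectory of $x$ stays in $S$ during $[0,t_1]$.
\end{lemma}
Proof: By Cauchy's existence theorem, there is $r>0$, independent of $x$ and $t_1$, such that $h_i(\phi_z(x))$ is holomorphic and uniformly bounded within distance $r$ of $[0,t_1]$. Let $\beta\ge2/r$, $z(w)=-\beta^{-1}\log(1-w)$ and $w_j=1-e^{-\beta t_j}$. For complex $|w|\le w_1$, we have $-\beta^{-1}\log2\le\re z(w)\le t_1$ and $|\im z(w)|\le\pi/(2\beta)$. Hence $h_i(\phi_{z(w)}(x))/(1-w)$ is holomorphic and uniformly bounded on this disc.

By (\ref{eqn:shift}) with $t=0$, we have $h_i(\phi_s(x))-y_{i,N}(x,s)=O(s^N)$ for every $N$. So the Taylor coefficients of that holomorphic function are the $\psi_{i,k}(x)$. Cauchy's estimate bounds the tail of the series by $C(w_0/w_1)^N$ on $[0,w_0]$. $\Box$

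\begin{theorem}\label{thm:inv}
Suppose (\textbf{A3}) and (\textbf{A4}) hold. For every sufficiently large $\beta$, there are $N_0$ and $C,c>0$ such that the following hold for all $N\ge N_0$.

(i) All $\psi_{i,N}$ are positive on $\Omega_N$. The set $\Omega_N$ is invariant, and $\Omega_N\subseteq\Omega_{N+1}\subseteq O_\infty$.

(ii) The set $\Omega_N$ contains every $x$ such that $h_i(\phi_t(x))\ge Ce^{-cN}$ for all $t\ge0$ and all $i$.

(iii) If each $\nabla h_i$ is nonzero on $X\cap\{h_i=0\}$, then $O_\infty\ominus Ce^{-cN}\mathbb{B}_n\subseteq\Omega_N$.
\end{theorem}
Proof: Let $W$ and $\eta$ be given by Proposition~\ref{prop:O}. By Lemma~\ref{lem:lie}, $|\Lie^kh_i|\le C_1^{k+1}k!$ on $W$ for some $C_1\ge1$. Take $\beta\ge\max(15C_1,20C_1^2/\eta)$, large enough for Lemma~\ref{lem:series} to apply with $S=W\cup(X+\mathbb{B}_n)$. Lemma~\ref{lem:euler}, with the weight $\mu_k=C_1k$, gives
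\[
|\psi_{i,k}(x)-h_i(\phi_{\tau_k}(x))|\le\eta\quad(x\in W),\qquad\tau_k:=\sum_{j=1}^k\frac1{\beta j}.
\]
Choose $k_0$ with $\tau_{k_0}\ge2\tau$. Then there is $B$ such that, on $W$,
\begin{align}\label{eqn:pos}
|\psi_{i,k}|\le B\ \text{ for all }k,\qquad\psi_{i,k}\ge\eta\ \text{ for }k\ge k_0 .
\end{align}

(i) Let $x$ belong to the compact set $X\setminus\operatorname{int}W$. Its trajectory leaves $X$. So there are $0<t_0<t_1$ and $i$ such that $h_i(\phi_{t_0}(x))<0$ and the trajectory stays in the interior of $X+\mathbb{B}_n$ during $[0,t_1]$. Both properties persist near $x$, the first with a uniform margin. By Lemma~\ref{lem:series}, a neighborhood of $x$ is disjoint from $\Omega_N$ for all large $N$. A finite cover gives $\Omega_N\subseteq W$ for large $N$.

Then $\psi_{i,N}\ge\eta$ on $\Omega_N$ by (\ref{eqn:pos}). This implies $\Omega_N\subseteq\Omega_{N+1}$ directly. By Proposition~\ref{prop:cert}, it also implies that $\Omega_N$ is invariant, and hence contained in $O_\infty$.

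(ii) Such an $x$ lies in $O_\infty\subseteq W$. Choose $k_1$ and $w_0\in(0,1)$ with $\eta\sum_{k_0\le k<k_1}w_0^k\ge Bk_0$. For $N\ge k_1$, (\ref{eqn:pos}) gives the inequality in (\ref{eqn:Omega}) on $[w_0,1]$. The interval $[0,w_0]$ corresponds to a fixed time interval. On it, Lemma~\ref{lem:series} gives $y_{i,N}(x,t)\ge h_i(\phi_t(x))-Ce^{-cN}\ge0$.

(iii) For $0\le t\le\tau$, the function $v=h_i\circ\phi_t$ is nonnegative on $O_\infty$, and its gradient does not vanish at its zeros in $O_\infty$. By compactness, there is $c_2>0$, independent of $t$ and $i$, such that $\|\nabla v(x)\|\ge c_2$ whenever $x\in O_\infty$ and $v(x)\le c_2$.

Suppose $x+\epsilon\mathbb{B}_n\subseteq O_\infty$. Either $v(x)>c_2$, or a step of length $\epsilon$ against the gradient gives $0\le v(x)-c_2\epsilon+C\epsilon^2$. In both cases $v(x)\ge c_2\epsilon/2$ if $\epsilon$ is small. For $t\ge\tau$ we have $h_i(\phi_t(x))\ge2\eta$. So (iii) follows from (ii), after enlarging $C$ and $N_0$. $\Box$

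\section{Computational aspects and examples}\label{sec:com}

If $f$ and the $h_i$ are polynomials, then $\psi_{i,k}$ is a polynomial of degree at most $\deg h_i+k(\deg f-1)$. It is obtained by differentiation alone, with no sampling or regression. The set $\Omega_N$ is then semialgebraic, and a membership test amounts to checking $n_h$ univariate polynomials on $[0,1]$. Under the hypotheses of Theorem~\ref{thm:inv}, degree $O(\log(1/\varepsilon))$ suffices for conservatism $\varepsilon$.

For rational data, the hypothesis of Proposition~\ref{prop:cert} can be decided by quantifier elimination. Invariance can therefore be certified without knowing $\tau$ or $N_0$. The constants may be large: the index $k_0$ in the proof is of order $e^{2\beta\tau}$. We make no claim about numerical conditioning.

\medskip
\textbf{Example 1} The flow of $\dot x=-x^3$ is $x(1+2x^2t)^{-1/2}$. Its Carleman truncations at the origin produce the Taylor polynomials in $t$ of this function, which diverge for $t>1/(2x^2)$. By Theorem~\ref{thm:conj}, the polyflows with poles $-j(1+\frac12+\dots+\frac1N)^{1/2}$, $j=1,\dots,N$, converge uniformly in $t\ge0$ on every bounded set of initial states.

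\medskip
\textbf{Example 2} Consider $\dot x_1=-x_1+4x_2^2$, $\dot x_2=-x_2$ on $X=[-1,1]^2$, and take $\beta=1$. For $h=1\mp x_1$, the recursion gives $\psi_1=1\mp4x_2^2$ and $\psi_k=1$ for $k\ge2$. For $h=1\mp x_2$, it gives $\psi_k=1$ for $k\ge1$. By Proposition~\ref{prop:cert},
\[
\Omega_N=\Big\{x\in X:\ x_1+4x_2^2w\le1+w+\dots+w^{N-1}\ \text{ for all }w\in[0,1]\Big\}
\]
is invariant for every $N\ge2$. The first component of the flow is $(1-w)(x_1+4x_2^2w)$. So $O_\infty$ is given by the same formula with $1/(1-w)$ on the right. It is the part of $X$ where $|x_2|\le1/2$ or $x_1\le4|x_2|(1-|x_2|)$.

\section{Conclusions}\label{sec:con}

Among regular Denjoy--Carleman classes, the polyflow conjecture holds exactly in the quasianalytic ones. For analytic systems with a Hurwitz Jacobian, the infinite-horizon error decays at least like $\exp(-N^{\kappa_*-o(1)})$. For $n\ge2$ and almost every Jacobian, this exponent is optimal in the worst case. Applied to the constraint functions, polyflows yield invariant inner approximations with exponentially small conservatism under (\textbf{A3}) and (\textbf{A4}). Assumption (\textbf{A4}) excludes trajectories that leave $X$ after arbitrarily long times, as happens near a separatrix. That case, and systems with inputs, are not covered here.

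\begin{thebibliography}{99}

\bibitem{Bla99} F.~Blanchini. Set invariance in control. \emph{Automatica}, 35(11):1747--1767, 1999.

\bibitem{GT91} E.~G. Gilbert and K.~T. Tan. Linear systems with state and control constraints: the theory and application of maximal output admissible sets. \emph{IEEE Transactions on Automatic Control}, 36(9):1008--1020, 1991.

\bibitem{WJO} Z.~Wang, R.~M. Jungers, and C.-J. Ong. Computation of invariant sets via immersion for discrete-time nonlinear systems. arXiv:2010.00974, 2020.

\bibitem{JT19} R.~M. Jungers and P.~Tabuada. Non-local linearization of nonlinear differential equations via polyflows. arXiv:1902.04507, 2019.

\bibitem{FP17} M.~Forets and A.~Pouly. Explicit error bounds for Carleman linearization. arXiv:1711.02552, 2017.

\bibitem{BC26} M.~Boreale and L.~Collodi. New convergence results for Carleman linearization. arXiv:2606.24473, 2026.

\bibitem{Zhu26} M.~Zhu, H.~Higuchi, H.~Iwakiri, K.~Nakamura, N.~Sueishi, S.-Y. Tseng, and S.~Tsutsui. Fixing divergence in Carleman linearization via analytical continuation. arXiv:2607.05873, 2026.

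\bibitem{KHJ14} M.~Korda, D.~Henrion, and C.~N. Jones. Convex computation of the maximum controlled invariant set for polynomial control systems. \emph{SIAM Journal on Control and Optimization}, 52(5):2944--2969, 2014.

\bibitem{OTH19} A.~Oustry, M.~Tacchi, and D.~Henrion. Inner approximations of the maximal positively invariant set for polynomial dynamical systems. arXiv:1903.04798, 2019.

\bibitem{Bad02} G.~V. Badalyan. \emph{Quasipower Series and Quasianalytic Classes of Functions}. Translations of Mathematical Monographs 216, American Mathematical Society, 2002.

\bibitem{HW55} I.~I. Hirschman and D.~V. Widder. \emph{The Convolution Transform}. Princeton University Press, 1955.

\bibitem{XB19} W.~Xiao and C.~Belta. Control barrier functions for systems with high relative degree. arXiv:1903.04706, 2019.

\bibitem{Bang53} T.~Bang. The theory of metric spaces applied to infinitely differentiable functions. \emph{Mathematica Scandinavica}, 1:137--152, 1953.

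\bibitem{Lev96} B.~Ya. Levin. \emph{Lectures on Entire Functions}. Translations of Mathematical Monographs 150, American Mathematical Society, 1996.

\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, second edition, 1990.

\end{thebibliography}

\end{document}
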